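# The Price of Not Knowing Market Volatility in Extreme Systemic Risk Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In volatility models with constant conditional correlation, a bank's marginal expected shortfall (MES) depends neither on market volatility nor on the marginal law of the market innovation. Yet the MES forecast of Hoga (2023) needs conditions on both. We determine how far these conditions can be relaxed.

The innovations are tail dependent with second-order exponent $a$, and the bank's innovation has a Pareto-type tail with extreme value index below $1/2$. Suppose further that the bank's volatility is known, that its tail has second-order exponent $b>a$, and that the risk level decays at a sufficiently fast polynomial rate. If market volatility is one of $N$ candidate filters, with $\log N=o(n)$, the minimax relative forecast error is of exact order
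$$n^{-a/(2a+1)}+\big(\log (N)/n\big)^{a/(a+1)}.$$
The same holds with $s\log D$ in place of $\log N$ for a GARCH market with $s\le D^{1/2-\epsilon_0}$ unknown spillovers from $D$ series, under a mild continuity condition. The rate is attained by a new forecast that needs no assumption on the market's tail. Without such an assumption, the residual-based forecast can be inconsistent even for an ARCH(1) market.

## 1 Motivation

The MES of Acharya et al. (2017) is the expected loss of a bank given that the market loss exceeds its Value-at-Risk. Cai et al. (2015) estimate it at extreme levels from independent data. Hoga (2023) turns their estimator into a forecast by applying it to the residuals of a volatility model. He shows that estimating this model has no effect on the limit distribution.

The two volatilities play different roles. The bank's volatility multiplies the target. The market's volatility only serves to decide which past days count as distress. It is also harder to specify, because a market aggregates many institutions. Hoga assumes that it follows a model of fixed dimension. He also imposes a second-order Pareto condition on the market innovation, which he regards as a convenience that other regularity conditions could replace (his Remark 4). We ask how large the market model may be, and what must be known about the market innovation, before forecasts necessarily become less precise.

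Our main result, Theorem 2, answers this up to constants. Let $a$ be the exponent at which the copula approaches its tail copula. Assume that the bank's volatility is known, that its tail approaches a Pareto tail with finite variance at a faster rate, and that the risk level decays at a sufficiently fast polynomial rate. Then choosing among $N$ market filters adds an error of order $(\log(N)/n)^{a/(a+1)}$, provided $\log N=o(n)$. Thus the market model is free of charge if and only if
$$\log N=O\big(n^{a/(2a+1)}\big).$$
The same threshold applies to $s\log D$ in a sparse version of the spillover model of Jeantheau (1998), if $s\le D^{1/2-\epsilon_0}$ and the market innovation satisfies a mild continuity condition. For $a<1$, the added error exceeds even the familiar sparse rate $\sqrt{s\log(D)/n}$.

The forecast attaining these rates does not estimate market volatility. It sets each day's distress threshold so that bets placed by the candidate filters cancel. If one candidate is correct, this works for every continuous law of the market innovation (Theorem 1).

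Two further results describe the role of the market's tail. Hoga's forecast can be inconsistent if his tail condition is dropped (Proposition 1). For the best forecast, a second-order Pareto condition with exponent $a$ improves the rate in the $N$-filter model by at most a logarithmic factor (Theorem 3).

Earlier theory for extremes of residuals gives conditions under which the first estimation step is negligible (Chan et al., 2007; Girard et al., 2021; Hoga, 2023). Di Bernardino and Prieur (2018) handle an estimated conditioning variable by using a much larger separate sample. Davison et al. (2023) and Padoan et al. (2023) treat the unconditional MES, where no filter is needed. To our knowledge, no lower bound on the cost of filtering was available for extreme MES forecasts. The term $n^{-a/(2a+1)}$ is of a classical type (Hall and Welsh, 1984; Drees and Huang, 1998; Drees, 2001). Our contribution is the second term and the forecast that attains it.

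We borrow several ideas.

- Choosing a prediction so that a mixture of bets cannot gain is the defensive forecasting of Vovk et al. (2005) and Vovk (2007). Perdomo and Recht (2025) survey it, including its use for quantiles.
- Errors in our threshold matter only to second order, as with the orthogonal scores of Chernozhukov et al. (2018).
- Our lower bound uses the second-moment method with a sparse prior, as Cai and Guo (2017) do for the rate $n^{-1/2}+s\log(D)/n$ in linear regression.
- Theorem 3 adapts the contamination argument of robust statistics (Chen et al., 2018).

Section 2 sets out the model and the forecast. Section 3 gives the limit theory, Section 4 gives the minimax rates, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $x^+=\max\{x,0\}$, $x^-=x-x^+$ and $x\wedge y=\min\{x,y\}$. Throughout, we fix constants
$$0<a\le b,\qquad 0<\gamma_-\le\gamma_+<1/2,\qquad \beta\in(\gamma_+,1],\qquad L\ge1 .$$
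The letter $K$ denotes positive constants that depend only on these, and on $\epsilon_0$ in Section 4. Unless stated otherwise, the data-generating process may change with $n$. Our stochastic bounds are therefore uniform.

### 2.1 The data-generating process

The market loss $X_t$ and the bank loss $Y_t$ satisfy
$$X_t=\sigma_{t,X}\varepsilon_{t,X},\qquad Y_t=\sigma_{t,Y}\varepsilon_{t,Y}.\tag{1}$$
For some filtration $(\mathcal F_t)$, the volatilities are positive and $\mathcal F_{t-1}$-measurable. The vectors $(\varepsilon_{t,X},\varepsilon_{t,Y})$ are $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$ and identically distributed. Their components have mean zero, unit variance and continuous distribution functions $F_0$ and $F_1$. We do not require stationary volatilities.

Put
$$U_t=1-F_0(\varepsilon_{t,X}),\quad V_t=1-F_1(\varepsilon_{t,Y}),\quad C(u,v)=\mathrm P\{U_t\le u,V_t\le v\},\quad Q_i(v)=F_i^{\leftarrow}(1-v).$$
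The conditional MES at level $p=p_n$ is
$$\theta_{n,p}=\sigma_{n+1,Y}\,\theta_p,\qquad \theta_p=\mathrm E[\varepsilon_{t,Y}\mid U_t\le p].$$

### 2.2 Model assumptions

**Assumption 1.** There exist $\gamma\in[\gamma_-,\gamma_+]$, $c_1\in[1/L,L]$ and a function $R$, homogeneous of order one, such that

(a) $|C(u,v)-R(u,v)|\le Lu^{1+a}\{(v/u)^\beta\wedge1\}$ for $u\in(0,1]$ and $v>0$;

(b) $|Q_1^+(v)/(c_1v^{-\gamma})-1|\le Lv^b$ for $v\in(0,1)$;

(c) $\mathrm E|\varepsilon_{t,Y}^-|^{1/\gamma}\le L$.

This is a uniform version of Hoga's Assumptions 4, 5 (for the bank only) and 7. In his notation, one may take any $b<|\rho_1|$ and $a\le|\tau|\wedge b$. Assumption 1 places no restriction on $F_0$.

**Assumption 2.** We observe positive $\mathcal F_{t-1}$-measurable candidates $\tilde\sigma_{t,1},\dots,\tilde\sigma_{t,N}$ for $t=1,\dots,n$. There are a non-random index $j^\circ$ and a constant $\lambda>0$, both unknown, such that with probability approaching one (w.p.a. 1),
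$$\max_{1\le t\le n}\sup_{x}\big|F_0(x\lambda\tilde\sigma_{t,j^\circ}/\sigma_{t,X})-F_0(x)\big|\le1/n .$$

If one candidate is proportional to $\sigma_{t,X}$, Assumption 2 holds for every $F_0$. To discretize a model with continuous parameters, we use the condition
$$\sup_x|F_0(\lambda x)-F_0(x)|\le L|\log\lambda|^{1/2}\qquad\text{for all }\lambda>0.\tag{2}$$
Every law with unit variance and a bounded density satisfies (2) for some $L$. To see this, use the density bound for $|x|\le|\log\lambda|^{-1/3}$ and Chebyshev's inequality elsewhere.

**Example 1.** Consider a stationary parametric model that satisfies Hoga's Assumptions 2–3 with a bounded parameter space, and suppose (2) holds. Take as candidates the filters on a parameter grid of mesh $n^{-5}$. His Assumption 2 and the mean value theorem bound the discretization error in $\log\sigma_{t,X}$ by $O_P(n^{-4})$, uniformly in $t\le n$. His Assumption 3 and his choice of presample length make the initialization error smaller still. Hence Assumption 2 holds with $\log N=O(\log n)$.

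For the bank we take any positive estimates $\hat\sigma_{t,Y}$ and put
$$\delta_n=\max_{1\le t\le n+1}|\log(\hat\sigma_{t,Y}/\sigma_{t,Y})|,\qquad \hat\varepsilon_{t,Y}=Y_t/\hat\sigma_{t,Y}.$$
In Hoga's setting with a $\sqrt n$-consistent parameter estimator, his Proposition 2 gives $\delta_n=o_P(n^{-\xi})$ for every $\xi<1/2$.

### 2.3 MES estimator

Let $k$ and $k_1$ be integer sequences that tend to infinity and are $o(n)$. Put $u_n=k/n$ and $d_n=k/(np)$. With order statistics in decreasing order, the Hill (1975) estimator is
$$\hat\gamma=\frac1{k_1}\sum_{i=1}^{k_1}\log\big(\hat\varepsilon_{(i),Y}/\hat\varepsilon_{(k_1+1),Y}\big).$$
Given market residuals $\hat\varepsilon_{t,X}$, Hoga's forecast is
$$\hat\theta^{\,H}_{n,p}=\hat\sigma_{n+1,Y}\,d_n^{\hat\gamma}\,\frac1k\sum_{t=1}^n\hat\varepsilon_{t,Y}^+\,1\{\hat\varepsilon_{t,X}>\hat\varepsilon_{(k+1),X}\}.$$

We change the way distress days are selected. Let $n_0=\lceil nk^{-1/3}\rceil$ and $n'=n-n_0$. For each $j$, the numbers $X_t/\tilde\sigma_{t,j}$, $1\le t\le n_0$, are almost surely distinct. Let $\hat G_j$ equal $(i-1)/(n_0-1)$ at the $i$th largest of them. Interpolate linearly, and extend by the constants $1$ and $0$. Then $\hat G_j$ is continuous and lies within $1/(n_0-1)$ of their empirical survival function.

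Define
$$\psi(x)=(x\wedge2)-1,\qquad g_{t,j}(q)=\psi\big(\hat G_j(q/\tilde\sigma_{t,j})/u_n\big)\in[-1,1].$$
The number $g_{t,j}(q)$ is the stake of candidate $j$ on the event $\{X_t>q\}$. It is positive when the candidate puts the probability of that event above $u_n$.

Start from the weights $w_{n_0,j}=1/N$. For $t=n_0+1,\dots,n$, let $q_t$ be the smallest solution of
$$\sum_{j=1}^Nw_{t-1,j}\,g_{t,j}(q)=0,\tag{3}$$
and set
$$I_t=1\{X_t>q_t\},\qquad w_{t,j}=w_{t-1,j}\Big\{1+\tfrac1{24}\,g_{t,j}(q_t)(I_t-u_n)\Big\}.\tag{4}$$
A smallest solution exists, because the left-hand side of (3) is continuous, positive near $-\infty$ and negative near $+\infty$. The threshold $q_t$ is $\mathcal F_{t-1}$-measurable.

With $\hat k=\sum_{t>n_0}I_t$, our forecast is
$$\hat\theta_{n,p}=\hat\sigma_{n+1,Y}\Big(\frac{\hat k}{n'p}\Big)^{\hat\gamma}\,\frac1{\hat k}\sum_{t=n_0+1}^n\hat\varepsilon^+_{t,Y}I_t.\tag{5}$$
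We set it to $1$ whenever it is undefined or zero. Extrapolating from the realized frequency $\hat k/n'$ cancels the first-order effect of errors in $q_t$.

## 3 Asymptotic normality of calibrated MES forecasts

Let $\theta_u^+=\mathrm E[\varepsilon_{t,Y}^+\mid U_t\le u]$, and define the centered sum
$$\Xi_n=\frac1{n'u_n}\sum_{t=n_0+1}^n\Big[\Big\{\frac{\varepsilon_{t,Y}^+}{\theta^+_{u_n}}-(1-\gamma)\Big\}1\{U_t\le u_n\}-\gamma u_n\Big].$$
It involves neither the candidates nor $F_0$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, that $d_n\ge1$ and that $\log N=o(k)$. Then $\Xi_n=O_P(k^{-1/2})$ and*
$$\begin{aligned}\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}={}&(\hat\gamma-\gamma)\{\log d_n+o_P(1)\}+\Xi_n+o_P(k^{-1/2})\\&+O_P\Big(\frac{\log N}k+u_n^a+p^{a(1-\gamma)}\Big)+O(\delta_n).\end{aligned}$$

**Proof:** See Appendix A. ∎

**Corollary 1.** *In addition, let $k_1=k$, $d_n\to\infty$, $\sqrt k\,\{u_n^a+p^{a(1-\gamma)}+\delta_n\}=o_P(1)$ and $\log N=o(\sqrt k\log d_n)$. Then*
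$$\frac{\sqrt k}{\hat\gamma\log d_n}\,\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}\overset{d}{\longrightarrow}\mathcal N(0,1).$$

**Proof:** See Appendix A. ∎

So Hoga's interval formula, $\hat\theta_{n,p}\exp\{\mp\Phi^{-1}(1-\iota/2)\hat\gamma\log(d_n)/\sqrt k\}$, has asymptotic coverage $1-\iota$ when it is centered at (5). No condition on the market's tail is involved. The next result shows that the change of forecast is needed.

**Proposition 1.** *Consider a fixed process satisfying Assumption 1, with $\varepsilon_{t,X}$ uniform on $[-\sqrt3,\sqrt3]$. Let $X_t$ be the stationary ARCH(1) process with $\sigma_{t,X}^2=\omega+\alpha X_{t-1}^2$, where $\omega>0$ and $0<\alpha<1/3$. Compute the market residuals from estimators for which $\sqrt n(\hat\omega-\omega,\hat\alpha-\alpha)$ has a non-singular normal limit. If $k_1=k=o(\sqrt n)$, $d_n\ge1$, $\log d_n=o(\sqrt k)$ and $\sqrt k(u_n^b+\delta_n)=O_P(1)$, then*
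$$\hat\theta^{\,H}_{n,p}/\theta_{n,p}\overset{P}{\longrightarrow}0,$$
*and the coverage of the interval centered at $\hat\theta^{\,H}_{n,p}$ tends to zero.*

**Proof:** See Appendix C. ∎

The Gaussian quasi-maximum likelihood estimator has such a limit when the true parameter is interior (Francq and Zakoïan, 2004, Theorem 2.2). The restriction on $k$ covers Hoga's choice $k=\lfloor0.1\log^4n\rfloor$. For that choice, the grid of Example 1 meets the conditions on $N$ in Corollary 1.

## 4 Higher-dimensional volatility models and minimax rates

We now show that the term $\log(N)/k$ in Theorem 1 reflects a real limitation. We consider two models. In both, Assumption 1 holds and $\sigma_{1,Y},\dots,\sigma_{n+1,Y}$ are known.

**The candidate model $\mathcal M_1(N)$.** We observe $(X_t,Y_t,\tilde\sigma_{t,1},\dots,\tilde\sigma_{t,N})$ for $1\le t\le n$. One unknown candidate equals a constant multiple of $\sigma_{t,X}$.

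**The spillover model $\mathcal M_2(s,D)$.** There are further adapted series $Z_{t,1},\dots,Z_{t,D}$, such as the losses of other institutions, and
$$\sigma_{t,X}^2=\omega+\alpha_0X_{t-1}^2+\sum_{d=1}^D\alpha_dZ_{t-1,d}^2+\alpha_*\sigma_{t-1,X}^2,\qquad t\in\mathbb Z.\tag{6}$$
Here $\omega\in[1/L,L]$, $\alpha_0,\dots,\alpha_D\in[0,L]$ and $\alpha_*\in[0,1-1/L]$. At most $s$ of $\alpha_1,\dots,\alpha_D$ are non-zero. All $\mathrm EX_t^2$ and $\mathrm EZ_{t,d}^2$ are at most $L$, and (2) holds. We observe all series for $-\ell_n<t\le n$, where $\ell_n\le n$ and $\ell_n/\log n\to\infty$.

We call $\Psi_n$ a *lower rate* for a model if, for some $K$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathrm P}\ \mathrm P\big\{|\log(\tilde\theta/\theta_{n,p})|\ge\Psi_n/K\big\}\ge1/3.$$
The infimum is over all positive forecasts, and the supremum is over the model. We call $\Psi_n$ the *minimax rate* if, in addition, some forecast has $\log(\tilde\theta/\theta_{n,p})=O_P(\Psi_n)$ uniformly over the model. Put
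$$\Psi_n(x)=n^{-a/(2a+1)}+(x/n)^{a/(a+1)}.$$

**Theorem 2.** *Let $b>a$, let $L$ be sufficiently large, and suppose that*
$$\log(1/p)=O(\log n),\qquad p^{1-\gamma_+}=o\big(n^{-1/(2a+1)}\big).\tag{7}$$

*(i) If $\log N=o(n)$, the minimax rate in $\mathcal M_1(N)$ is $\Psi_n(\log N)$.*

*(ii) Fix $\epsilon_0\in(0,1/2)$. If $1\le s\le D^{1/2-\epsilon_0}$ and $s\log D=o(n)$, the minimax rate in $\mathcal M_2(s,D)$ is $\Psi_n(s\log D)$.*

*In both cases, (5) attains the rate with suitable $k$, $k_1$ and candidates.*

**Proof:** See Appendix D. ∎

The case $N=1$ is that of known market volatility. Comparing with it gives the threshold $n^{a/(2a+1)}$ stated in Section 1. For example, it is $n^{1/3}$ when $a=1$ and $n^{1/4}$ when $a=1/2$.

**Remark 1.** The side conditions keep the other sources of error out of the rate. Since $b>a$, the error from estimating $\gamma$ is of smaller order. The second part of (7) is Hoga's condition $k=o(p^{2\tau(1-\gamma_1)})$ with $\tau=-a$, $\gamma_1=\gamma_+$ and $k=n^{2a/(2a+1)}$. Knowing $\sigma_{t,Y}$ only strengthens the lower bounds. By Theorem 1 and Lemma 2 below, the upper bounds persist whenever $\delta_n\log n=O_P(\Psi_n)$.

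**Remark 2.** The lower bounds also apply to intervals. They compare two hypotheses at total variation distance at most $1/3$. Under one of them, an interval with uniform coverage $0.9$ contains both targets with probability at least $0.4$. Its length on the log scale is then at least $\Psi_n/K$.

The mechanism behind the lower bound is that undetected variation in market volatility looks like weaker tail dependence. We rescale the market loss substantially on a fraction of about $r^a$ of all days. This changes the apparent MES by a relative amount of order $r^a$. We choose $F_0$ so that rescaling mainly affects a set of probability of order $r$. Each day then carries information of order only $r^{1+a}$ about the source of the rescaling. The source cannot be found while $nr^{1+a}$ is small compared with $s\log D$.

In this construction, $F_0$ is of Pareto type only at tail probabilities below $r$, and $r\to0$. One may ask whether a uniform Pareto condition would remove the difficulty. Consider
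$$\big|Q_0^+(u)/(c_0u^{-1/4})-1\big|\le Lu^a\quad\text{for all }u\in(0,1)\text{ and some }c_0\in[1/L,L].\tag{8}$$
This is Hoga's condition on the market innovation with $\gamma_0=1/4$ and $\rho_0=-a$. When $\tau=-a$, it meets his requirement $\sqrt kA_0(n/k)\to0$ for every $k$ that he allows.

**Theorem 3.** *Let $L$ be sufficiently large, let (7) hold, and let $n^{a/(2a+1)}\log n\le\log N=o(n)$. Then $\{\log(N)/(n\log n)\}^{a/(a+1)}$ is a lower rate for the submodel of $\mathcal M_1(N)$ in which (8) holds.*

**Proof:** See Appendix D. ∎

## 5 Conclusion

Under the conditions of Theorem 2, an unknown market volatility leaves the best rate for extreme MES forecasts unchanged up to a model complexity of order $n^{a/(2a+1)}$. Beyond that point it determines the rate. A tail condition on the market innovation is needed by the residual-based forecast, but not by the forecasting problem itself.

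Several questions remain open. Under (8), our bounds differ by a logarithmic factor, and a second-order exponent above $a$ in (8) might permit a faster rate. We do not cover dense spillovers, or the constraint that $X_t$ be a weighted sum of the other series. Finally, the optimal tuning of (5) uses $a$ and $b$, and its computing cost grows linearly in $N$. An adaptive version that runs in polynomial time in the spillover model would be useful.

# Appendices

## A Proofs of Theorem 1 and Corollary 1

Define
$$m(u)=u\theta_u^+,\qquad \kappa(R)=\int_0^\infty R(1,y^{-1/\gamma})\,dy,\qquad x_t=\frac{1-F_0(q_t/\sigma_{t,X})}{u_n}.$$
Then $x_t$ is $\mathcal F_{t-1}$-measurable. Since $F_0$ is continuous, $I_t=1\{U_t\le u_nx_t\}$ almost surely. Also define
$$h(x)=(x-1)\psi(x)=|x-1|\wedge(x-1)^2\quad(x\ge0),\qquad H_n=\frac1{n'}\sum_{t>n_0}h(x_t).$$
Note that $|x-1|\le h(x)+\sqrt{h(x)}$. We need three lemmas, which are proved in Appendix B.

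**Lemma 1.** *Under Assumption 1, $1/K\le\kappa(R)\le2$ and*
$$|m(u)-c_1\kappa(R)u^{1-\gamma}|\le Ku^{1+a-\gamma}\qquad\text{for }u\in(0,1].$$
*Moreover, $\theta_p=c_1\kappa(R)p^{-\gamma}\{1+O(p^{a(1-\gamma)})\}$ uniformly as $p\to0$.*

**Lemma 2.** *Under Assumption 1,*
$$\hat\gamma-\gamma=\gamma(\bar E-1)+O_P\{(k_1/n)^b\}+O(\delta_n),$$
*where $\bar E$ is distributed as the mean of $k_1$ independent standard exponential variables.*

**Lemma 3.** *Under Assumption 2, $H_n=O_P(\log(N)/k+k^{-2/3})$.*

**Proof of Theorem 1:** Put
$$A=\frac1{n'm(u_n)}\sum_{t>n_0}\varepsilon_{t,Y}^+I_t,\qquad B=\frac{\hat k}{n'u_n},\qquad \bar x=\frac1{n'}\sum_{t>n_0}(x_t-1).$$
Define $A^\circ$ and $B^\circ$ in the same way, with $1\{U_t\le u_n\}$ in place of $I_t$. Then $\Xi_n=A^\circ-1-(1-\gamma)(B^\circ-1)$.

Assumption 1(b) gives $\varepsilon_{t,Y}^+\le KV_t^{-\gamma}$. So, for every event $E$,
$$\mathrm E[(\varepsilon_{t,Y}^+)^21_E]\le K\int_0^{\mathrm P(E)}v^{-2\gamma}dv\le K\,\mathrm P(E)^{1-2\gamma}.\tag{A.1}$$
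With Lemma 1, this shows that $A^\circ-1$, $B^\circ-1$ and $\Xi_n$ are $O_P(k^{-1/2})$.

By Lemma 3,
$$e_n:=\frac1{n'}\sum_{t>n_0}|x_t-1|\le H_n+\sqrt{H_n}=o_P(1).$$
The quantities
$$A-A^\circ-\frac1{n'}\sum_{t>n_0}\Big\{\frac{m(u_nx_t)}{m(u_n)}-1\Big\}\qquad\text{and}\qquad B-B^\circ-\bar x$$
are sums of martingale differences. The indicators $I_t$ and $1\{U_t\le u_n\}$ differ with conditional probability $u_n|x_t-1|$. By (A.1) and Jensen's inequality, the predictable variations of the two sums are therefore at most $Ke_n^{1-2\gamma}/k$ and $Ke_n/k$. A square-integrable martingale $M$ started at zero satisfies Lenglart's inequality
$$\mathrm P\{|M_n|>x\}\le y/x^2+\mathrm P\{\langle M\rangle_n>y\}.$$
Hence both sums are $o_P(k^{-1/2})$.

Next, uniformly in $0\le x\le1/u_n$,
$$m(u_nx)/m(u_n)-1=(1-\gamma)(x-1)+O\{h(x)+u_n^a\}.$$
For $x\le2$, this follows from Lemma 1 and the bound $|x^{1-\gamma}-1-(1-\gamma)(x-1)|\le K(x-1)^2$. For $x>2$, Lemma 1 shows that all terms are $O(x)$, and $x\le2h(x)$. Thus
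$$A=A^\circ+(1-\gamma)\bar x+O_P(H_n+u_n^a)+o_P(k^{-1/2}),\qquad B=B^\circ+\bar x+o_P(k^{-1/2}).$$
Since $\bar x^2=O_P(H_n)$, a Taylor expansion gives $\log B=o_P(1)$ and
$$\log A-(1-\gamma)\log B=\Xi_n+O_P(H_n+u_n^a)+o_P(k^{-1/2}).\tag{A.2}$$

Finally, (5) shows that w.p.a. 1,
$$\log(\hat\theta_{n,p}/\theta_{n,p})=\hat\gamma\log(Bd_n)+\log(A/B)+\log(\theta_{u_n}^+/\theta_p)+O(\delta_n).$$
By Lemma 1, the right-hand side equals
$$(\hat\gamma-\gamma)(\log d_n+\log B)+\log A-(1-\gamma)\log B+O\big(u_n^a+p^{a(1-\gamma)}+\delta_n\big).$$
Now apply (A.2) and Lemma 3. ∎

**Proof of Corollary 1:** Since $b\ge a$, Lemma 2 gives $\sqrt k(\hat\gamma-\gamma)/\hat\gamma\to\mathcal N(0,1)$ in distribution. All other terms in Theorem 1 are $o_P(\log(d_n)/\sqrt k)$. ∎

## B Proofs of Lemmas 1–3

**Proof of Lemma 1:** This is a uniform version of expansions in Cai et al. (2015). By Assumption 1(a), $R(x,y)=\lim_{t\downarrow0}C(tx,ty)/t$. So $0\le R(x,y)\le x\wedge y$, and $\kappa(R)\le1/(1-\gamma)\le2$.

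For $u\le v$, homogeneity gives
$$u-R(u,v)=v\{C(u/v,1)-R(u/v,1)\}\le Lu(u/v)^a .$$
In particular, $R(1,y)\ge1/2$ for $y\ge(2L)^{1/a}$, and so $\kappa(R)\ge1/K$. Using (a) once more,
$$\mathrm P\{U_t\le u,\,V_t>v\}\le2Lu(u/v)^a\qquad\text{for }u\le v\le1.\tag{B.1}$$

By (b) and $b\ge a$, we have $|\varepsilon_{t,Y}^+-c_1V_t^{-\gamma}|\le KV_t^{a-\gamma}$. By (a), homogeneity and $\beta>\gamma_+$,
$$\mathrm E[V_t^{-\gamma}1\{U_t\le u\}]=\int_0^\infty C(u,y^{-1/\gamma})\,dy=\kappa(R)u^{1-\gamma}+O(u^{1+a-\gamma}).$$
To bound the remainder, split according to $V_t\le u$ and $2^iu<V_t\le2^{i+1}u$ for $i\ge0$. Then (B.1) gives
$$\mathrm E[V_t^{a-\gamma}1\{U_t\le u\}]\le Ku^{1+a-\gamma}\Big(1+\sum_{i\ge0}2^{-i\gamma}\Big).$$
This proves the bound for $m$.

By (b), $Q_1(v)>0$ for $v\le(2L)^{-1/b}$. So (B.1) gives $\mathrm P\{U_t\le p,\,\varepsilon_{t,Y}<0\}\le Kp^{1+a}$. Hölder's inequality and (c) then yield
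$$|\theta_p-\theta_p^+|\le Kp^{(1+a)(1-\gamma)-1}=Kp^{-\gamma}p^{a(1-\gamma)}.\qquad∎$$

**Proof of Lemma 2:** Replacing residuals by innovations changes the logarithm of each positive order statistic by at most $\delta_n$. Let $V_{1:n}\le\dots\le V_{n:n}$ be the ordered $V_t$, so that $V_{k_1+1:n}=O_P(k_1/n)$. By Assumption 1(b), w.p.a. 1,
$$\hat\gamma=\frac{\gamma}{k_1}\sum_{i=1}^{k_1}\log\frac{V_{k_1+1:n}}{V_{i:n}}+O\big(V_{k_1+1:n}^b+\delta_n\big).$$
The ratios $V_{i:n}/V_{k_1+1:n}$, $i\le k_1$, are distributed as the order statistics of $k_1$ independent uniform variables. ∎

**Proof of Lemma 3:** The procedure is unchanged when a candidate is multiplied by a constant. So we may take $\lambda=1$ in Assumption 2. Write $g_t=g_{t,j^\circ}(q_t)$.

*Step 1: the correct candidate places nearly the right stake.* Let $\Gamma$ be the empirical distribution function of $U_1,\dots,U_{n_0}$. On the event in Assumption 2,
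$$|1-F_0(X_t/\tilde\sigma_{t,j^\circ})-U_t|\le\frac1n,\qquad |1-F_0(q_t/\tilde\sigma_{t,j^\circ})-u_nx_t|\le\frac1n .$$
By monotonicity of $F_0$, for all $t>n_0$,
$$\Gamma(u_nx_t-3/n)-2/n_0\le\hat G_{j^\circ}(q_t/\tilde\sigma_{t,j^\circ})\le\Gamma(u_nx_t+3/n)+2/n_0 .$$

Let $W=\sup_{0\le v\le2u_n}|\Gamma(v)-v|$. Doob's inequality for the martingale $(\Gamma(v)-v)/(1-v)$ gives $W=O_P(\sqrt{u_n/n_0})$. Since $\Gamma$ is monotone, $|(\Gamma(v)\wedge2u_n)-(v^+\wedge2u_n)|\le W$ for every real $v$. As $u_nn_0\ge k^{2/3}$, we obtain, w.p.a. 1,
$$\max_{t>n_0}|g_t-\psi(x_t)|\le(W+5/n_0)/u_n=O_P(k^{-1/3}).\tag{B.2}$$

*Step 2: its weight grows when the threshold is wrong.* Let $\Delta\le1/4$, and suppose that $|g_t-\psi(x_t)|\le\Delta$. Write $h=h(x_t)$. Then
$$g_t(x_t-1)\ge h-\Delta(h+\sqrt h)\ge h/2-\Delta^2 .$$
We also have $g_t^2(x_t+1)\le6h+6\Delta^2$. For $x_t\le2$, this follows from $g_t^2\le2h+2\Delta^2$. For $x_t>2$, it follows from $g_t^2\le1$ and $x_t+1\le3h$.

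Now use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with
$$\mathrm E[I_t-u_n\mid\mathcal F_{t-1}]=u_n(x_t-1),\qquad \mathrm E[(I_t-u_n)^2\mid\mathcal F_{t-1}]\le u_n(x_t+1).$$
This gives
$$\mathrm E\Big[\log\frac{w_{t,j^\circ}}{w_{t-1,j^\circ}}\,\Big|\,\mathcal F_{t-1}\Big]\ge\frac{u_n}{96}\{h(x_t)-5\Delta^2\}.\tag{B.3}$$

*Step 3: its weight is bounded.* By (3) and (4), the weights are positive and sum to one at all times. So $\log(w_{t,j^\circ}/w_{n_0,j^\circ})\le\log N$ for every $t$.

Take $\Delta=Mk^{-1/3}$ with $M$ fixed. Let $T$ be the first $t>n_0$ with $|g_t-\psi(x_t)|>\Delta$, and put $T=\infty$ if there is none. Since $\{T>t\}\in\mathcal F_{t-1}$, summing (B.3) over $t<T$ yields
$$\mathrm E\Big[\frac1{n'}\sum_{t>n_0}h(x_t)1\{T>t\}\Big]\le\frac{96\log N}{n'u_n}+5M^2k^{-2/3}.$$
By (B.2), $\limsup_n\mathrm P\{T\le n\}\to0$ as $M\to\infty$. Markov's inequality completes the proof. ∎

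## C Proof of Proposition 1

Let $A_t=\alpha X_{t-1}^2/\sigma_{t,X}^2\in[0,1)$. This sequence is predictable, stationary and ergodic, and its marginal law is continuous. We have
$$\hat\sigma_{t,X}^2/\sigma_{t,X}^2=(\hat\omega/\omega)(1+\Delta_nA_t),\qquad\Delta_n=\hat\alpha\omega/(\alpha\hat\omega)-1 .$$
By the delta method, $\sqrt n\Delta_n$ has a non-degenerate normal limit. So $\Delta_n\to0$ and $|\Delta_n|/u_n\to\infty$ in probability. The market residuals have the same ranks as
$$e_t=(1-2U_t)(1+\Delta_nA_t)^{-1/2}.$$

Fix $\epsilon\in(0,1/4)$. Let $a_1<a_2<a_3<a_4$ be quantiles of $A_t$ of orders $\epsilon/2$, $\epsilon$, $1-\epsilon$ and $1-\epsilon/2$. Consider the days with $A_t\le a_1$ and $U_t\le4u_n/\epsilon$. By the ergodic theorem, the compensator of their number is $2k\{1+o_P(1)\}$. The martingale part has variance at most $2k$. So there are more than $k$ such days w.p.a. 1.

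Suppose that $\Delta_n>0$. Outside an event of vanishing probability, each of these days satisfies
$$e_t\ge(1-8u_n/\epsilon)(1+\Delta_na_1)^{-1/2}>(1+\Delta_na_2)^{-1/2}.$$
It therefore outranks every day with $A_t>a_2$. If $\Delta_n<0$, the same argument with $A_t\ge a_4$ excludes all days with $A_t<a_3$. Hence, w.p.a. 1, all $k$ selected days have $A_t\notin(a_2,a_3)$.

Put $v=u_n/\epsilon$. On that event, the sum of $\varepsilon_{t,Y}^+$ over the selected days is at most
$$Kkv^{-\gamma}+K\sum_{t=1}^n1\{A_t\notin(a_2,a_3)\}\,V_t^{-\gamma}1\{V_t\le v\}.$$
Since $A_t$ and $V_t$ are independent, this has mean at most $Kk\epsilon^\gamma u_n^{-\gamma}$. As $\epsilon$ is arbitrary, the sum is $o_P(ku_n^{-\gamma})$.

Lemma 2 gives $d_n^{\hat\gamma-\gamma}\to1$ in probability, and Lemma 1 gives $\theta_p\asymp p^{-\gamma}$. This proves the first claim. The second follows because the length of the interval on the log scale tends to zero. ∎

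## D Proofs of Theorems 2 and 3

We first construct the least favorable laws. Fix $\gamma\in[\gamma_-,\gamma_+]$ and a continuous standardized law $F_1$ that satisfies Assumption 1(b)–(c). For large $L$, a suitably scaled mixture of a Pareto law and a uniform law on a negative interval will do.

Let $(U,V)$ follow the Clayton copula $C_*$, with tail copula $R_*$:
$$C_*(u,v)=(u^{-a}+v^{-a}-1)^{-1/a}\quad(u,v\le1),\qquad R_*(x,y)=(x^{-a}+y^{-a})^{-1/a}.$$
For $r\in(0,1/4]$ and $u\in(0,1/2)$, define
$$\eta(u)=\min\{u,\,r,\,1/2-u\},\qquad Q(u)=\exp\Big\{\frac14\int_u^r\frac{dw}{\eta(w)}\Big\}.$$
Extend these by $\eta(1-u)=-\eta(u)$ and $Q(1-u)=-Q(u)$. Put $Q(1/2)=0$, and let $\eta$ vanish at $0$, $1/2$ and $1$. Then $Q$ is a decreasing bijection from $(0,1)$ to $\mathbb R$, with $Q(u)=(r/u)^{1/4}$ for $u\le r$. The variable $Q(U)$ is symmetric and has finite variance.

Let $\Lambda\ge1$ be independent of $(U,V)$, with mean $\mu$. Let $P^\Lambda$ be the law of
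$$\big(\Lambda^{1/4}Q(U),\ Q_1(V)\big)$$
after the first component is scaled to unit variance. We write $P^1$ when $\Lambda\equiv1$. The next two lemmas are proved in Appendix E.

**Lemma 4.** *Suppose that $\mathrm E[(\Lambda-1)\Lambda^a]\le r^a$. For $L$ sufficiently large, independently of $r$ and $\Lambda$, the law $P^\Lambda$ satisfies Assumption 1 and (2). If $r=1/4$, it also satisfies (8). Moreover, for small $p$,*
$$\log\frac{\theta_p(P^1)}{\theta_p(P^\Lambda)}\ge\frac1K\,\mathrm E[\Lambda1\{\Lambda\ge2\mu\}]-Kp^{a(1-\gamma)}.$$

For $z\ge0$, let $f_z$ be the density of $\big(Q^{-1}(e^{z/4}Q(U)),V\big)$ on $(0,1)^2$.

**Lemma 5.** *We have $f_z\ge e^{-(2+a)z}f_0$ and $\int(f_z-f_0)^2/f_0\le Krz^2e^{Kz}$.*

We use Le Cam's argument in the following form. Let $\mathrm P_0$ belong to the model and have a non-random target $\theta^0$. Let $\bar{\mathrm P}$ be a mixture of laws in the model that share a non-random target $\theta^1$. Suppose that $\mathrm P_0$ and $\bar{\mathrm P}$ are at total variation distance at most $1/3$. Then every forecast has log error at least $|\log(\theta^1/\theta^0)|/2$, with probability at least $1/3$, under one of these laws. Recall that total variation distance is at most half the square root of the $\chi^2$-divergence. In all lower bounds, $\sigma_{t,Y}\equiv1$.

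**Proof of Theorem 2:** Write $x=\log N$ in case (i) and $x=s\log D$ in case (ii).

*Step 1: candidates for (ii).* Iterate (6) $\ell_n$ times, drop the remaining term $\alpha_*^{\ell_n}\sigma^2_{t-\ell_n,X}$, and restrict the parameters to a grid of mesh $n^{-5}$. This gives at most $D^s(Kn^5)^{s+3}$ observable candidates. The one closest to the truth satisfies
$$\mathrm E|\tilde\sigma_{t,j^\circ}^2-\sigma_{t,X}^2|\le Ksn^{-5}+L(1-1/L)^{\ell_n}.$$
Since $s\le n$ eventually and $\sigma_{t,X}^2\ge1/L$, it follows that $\max_{t\le n}|\log(\tilde\sigma_{t,j^\circ}/\sigma_{t,X})|=O_P(n^{-3})$. By (2), Assumption 2 holds uniformly.

If $s\le n^{a/(4a+2)}$, then $s\log n\le Kn^{a/(2a+1)}$. Otherwise, $\log n\le K\log s\le K\log D$. In both cases,
$$\log N\le K\big(x+n^{a/(2a+1)}\big).$$

*Step 2: upper bounds.* Let
$$u_*=\max\big\{n^{-1/(2a+1)},\,(x/n)^{1/(a+1)}\big\},\qquad k=\lceil nu_*\rceil,\qquad k_1=\lceil n^{2b/(2b+1)}\rceil .$$
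Then $u_*^a\asymp\Psi_n(x)\to0$. Each of $k^{-1/2}$, $\log(N)/k$ and $p^{a(1-\gamma)}$ is $O(u_*^a)$, and $d_n\ge1$ eventually. By Lemma 2 and $b>a$,
$$(\hat\gamma-\gamma)(1+\log d_n)=O_P\big(n^{-b/(2b+1)}\log n\big)=o_P(u_*^a).$$
Theorem 1 now gives both upper bounds.

*Step 3: the volatility perturbation.* For $\nu\in(0,1]$, let $\zeta_{t,d}$ be independent variables with $\mathrm P\{\zeta_{t,d}\le y\}=y^{\nu/s}$ on $[0,1]$. Put $Z_{t,d}=\pm(\zeta_{t,d}/\mathrm E\zeta_{t,d})^{1/2}$, with independent fair signs. All these variables are independent of the innovations in (1). In case (i), take $s=1$.

Let $S$ be a sum of $s$ independent copies of $\zeta_{t,d}$, and put $\Lambda=(1+S)^2$. We have $\mathrm E\zeta_{t,d}\le\nu/s$, and $e^y\le1+2y$ on $[0,1]$. Therefore $\mathrm E e^S\le e^{2\nu}$. For each fixed $q\ge0$, there is thus a constant $K_q$ with
$$\mathrm E[S(1+S)^q]\le K_q\nu .\tag{D.1}$$
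Also, $\mathrm P\{S>1/2\}\ge1-2^{-\nu}\ge\nu/2$.

Set $\nu=r^a/K'$, with $K'$ so large that (D.1) gives $\mathrm E[(\Lambda-1)\Lambda^a]\le r^a$. For small $r$, we have $\mu\le9/8$, so $S>1/2$ implies $\Lambda\ge2\mu$. Below, $r\to0$ and $r\ge n^{-1/(2a+1)}/K$. Lemma 4 and (7) then give
$$\log\{\theta_p(P^1)/\theta_p(P^\Lambda)\}\ge r^a/K\tag{D.2}$$
for large $n$.

Let $\bar f=\mathrm Ef_{\log\Lambda}$. By Lemma 5 and Jensen's inequality, $\bar f\ge2^{-(2+a)}f_0$. Lemma 5 and (D.1) give
$$\int\frac{(\bar f-f_0)^2}{f_0}\le Kr\big(\mathrm E[\Lambda^K\log\Lambda]\big)^2\le Kr^{1+2a},\tag{D.3}$$
$$\chi:=\int\frac{\operatorname{Var}(f_{\log\Lambda})}{\bar f}\le Kr\,\mathrm E[\Lambda^K\log^2\Lambda]\le Kr^{1+a}.\tag{D.4}$$
In (D.3) we used Minkowski's inequality. In (D.4) we used $\operatorname{Var}(f_{\log\Lambda})\le\mathrm E(f_{\log\Lambda}-f_0)^2$.

Let $\mathrm P_0$ be the law of the data when the innovations follow $P^\Lambda$ and $\sigma_{t,X}^2\equiv\mathrm E[1+S]\in[1,2]$. We work with the transformed observations
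$$\Big(Q^{-1}\big(X_t\{\mathrm EQ(U)^2\}^{1/2}\big),\ 1-F_1(Y_t)\Big),$$
which are equivalent to $(X_t,Y_t)$. Under $\mathrm P_0$ they have density $\bar f$. There are at most $2n$ of them.

*Step 4: the first term of the rate.* Compare $\mathrm P_0$ with the law that has innovations $P^1$ and $\sigma_{t,X}\equiv1$. Under this law, the transformed observations have density $f_0$. In case (i), let all candidates equal $1$.

Take $r=cn^{-1/(2a+1)}$. By (D.3), the $\chi^2$-divergence is at most $(1+Kr^{1+2a})^{2n}-1$. This is below $4/9$ for a small constant $c$. By (D.2), $n^{-a/(2a+1)}$ is a lower rate. This settles all $n$ with $x\le n^{a/(2a+1)}$.

*Step 5: the second term in case (ii).* Now let $x>n^{a/(2a+1)}$, which forces $D\to\infty$. Form $s$ disjoint blocks of $\lfloor D/s\rfloor$ indices. Let $J$ contain one index from each block, chosen uniformly and independently. Let $\mathrm P_J$ have innovations $P^1$ and
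$$\sigma_{t,X}^2=1+\sum_{d\in J}\zeta_{t-1,d}.$$
This is (6) with $\omega=1$, with $\alpha_d=\mathrm E\zeta_{t,d}$ for $d\in J$, and with all other coefficients zero. So $\mathrm P_J$ belongs to $\mathcal M_2(s,D)$, and its target is $\theta_p(P^1)$. Let $\bar{\mathrm P}$ be the average of the $\mathrm P_J$.

Write $Z_t=(Z_{t,1},\dots,Z_{t,D})$, and reveal $Z_{-\ell_n}$ to the forecaster as well. Under $\mathrm P_0$ and under every $\mathrm P_J$, the triples $(X_t,Y_t,Z_{t-1})$ are independent and identically distributed. The remaining vector $Z_n$ is independent of them and has the same law in all cases.

For one triple, the likelihood ratio of $\mathrm P_J$ to $\mathrm P_0$ is $f_{z_J}/\bar f$, where $z_J=2\log(1+\sum_{d\in J}\zeta_{t-1,d})$. Hence
$$\mathrm E_0\Big[\frac{f_{z_J}f_{z_{J'}}}{\bar f^2}\Big]=1+\int\frac{\operatorname{Cov}(f_{z_J},f_{z_{J'}})}{\bar f}\le1+\frac{|J\cap J'|}{s}\,\chi .$$
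The inequality applies Theorem 5.1 of Hoeffding (1948) at each point of $(0,1)^2$. That theorem concerns a symmetric square-integrable function of $s$ i.i.d. variables. It states that two evaluations sharing $i$ arguments have covariance at most $i/s$ times the variance.

Take $r=c(x/n)^{1/(a+1)}$. For small $c$, (D.4) gives $2n\chi/s\le\epsilon_0\log D$. For independent $J$ and $J'$, the overlap $|J\cap J'|$ is binomial with $s$ trials and success probability at most $2s/D$. Therefore
$$\mathrm E_0\Big[\Big(\frac{d\bar{\mathrm P}}{d\mathrm P_0}\Big)^2\Big]\le\mathrm E\big[D^{\epsilon_0|J\cap J'|}\big]\le\exp\big(2s^2D^{\epsilon_0-1}\big)\le\exp\big(2D^{-\epsilon_0}\big)\longrightarrow1 .$$
The total variation distance thus tends to zero. By (D.2), $(x/n)^{a/(a+1)}$ is a lower rate.

*Step 6: the second term in case (i).* Apply Step 5 with $s=1$, $D=N-1$ and $\epsilon_0=1/4$. Take as candidates $(1+\zeta_{t-1,d})^{1/2}$ for $d\le D$, together with the constant $1$. Then $\mathrm P_0$ and all $\mathrm P_J$ belong to $\mathcal M_1(N)$. ∎

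**Proof of Theorem 3:** Take $r=1/4$, and put
$$n_1=\lfloor\log(N)/\log(n+1)\rfloor,\qquad \pi_n=\frac{n_1}{3n},\qquad \lambda_n=(4^a\pi_n)^{-1/(1+a)}\to\infty .$$
Let $\Lambda=\lambda_n$ with probability $\pi_n$, and $\Lambda=1$ otherwise. Then $\mathrm E[(\Lambda-1)\Lambda^a]\le r^a$. By Lemma 4, $P^1$ and $P^\Lambda$ satisfy Assumption 1 and (8). By Lemma 4, (7) and the lower bound on $\log N$,
$$\log\{\theta_p(P^1)/\theta_p(P^\Lambda)\}\ge\pi_n^{a/(a+1)}/K$$
for large $n$.

For $E\subset\{1,\dots,n\}$, let $\mathrm P_E$ have innovations $P^1$, with $\sigma_{t,X}=\lambda_n^{1/4}$ for $t\in E$ and $\sigma_{t,X}=1$ otherwise. Use the volatility sequences with $|E|\le n_1$ as candidates. There are at most $(n+1)^{n_1}\le N$ of them, and one is constant. So the law $\mathrm P_0$ with innovations $P^\Lambda$ and $\sigma_{t,X}^2\equiv\mathrm E\Lambda^{1/2}$ belongs to the model.

Now $\mathrm P_0$ is exactly the mixture of all $\mathrm P_E$ in which each day enters $E$ independently with probability $\pi_n$. By Markov's inequality, $|E|>n_1$ has probability at most $1/3$. Conditioning the mixture on $|E|\le n_1$ therefore gives a law $\bar{\mathrm P}$ within total variation distance $1/3$ of $\mathrm P_0$. Le Cam's argument completes the proof. ∎

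## E Proofs of Lemmas 4 and 5

Let $\varphi_z$ be the flow on $[0,1]$ defined by $\partial_z\varphi_z(u)=\eta(\varphi_z(u))$ and $\varphi_0(u)=u$. The function $\eta$ is 1-Lipschitz, so each $\varphi_z$ is an increasing bi-Lipschitz bijection of $[0,1]$. By the definition of $Q$, we have $Q(\varphi_z(u))=e^{-z/4}Q(u)$. Thus
$$\mathrm P\{e^{z/4}Q(U)\ge Q(u),\ V\le v\}=C_*(\varphi_z(u),v),\tag{E.1}$$
where $C_*(u,v)=u$ for $v>1$. Since $|\eta(u)|\le u\wedge r$, and $\eta(u)=u$ on $[0,r]$, we have for $z\ge0$
$$e^{-z}u\le\varphi_z(u)\le e^zu,\qquad|\varphi_z(u)-u|\le rz,\qquad\varphi_z(u)=e^zu\ \text{ if }e^zu\le r.\tag{E.2}$$

**Proof of Lemma 4:** The hypothesis gives $\mu\le2$ and $\mathrm E\Lambda^{1+a}\le K$.

*Assumption 1(a).* For $u,v\le1$, we have $C_*=R_*(1-R_*^a)^{-1/a}$, with $R_*^a\le1/2$ and $R_*\le u\wedge v$. Therefore
$$0\le C_*(u,v)-R_*(u,v)\le Ku^a(u\wedge v).\tag{E.3}$$
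This extends to $v>1$, because then $R_*(u,1)\le R_*(u,v)\le u$.

Write $\varphi=\varphi_{\log\Lambda}(u)$ and $M(u)=\mathrm E\varphi$. Then $M$ is an increasing bijection of $[0,1]$, and $M(u)\ge u\,\mathrm E\Lambda^{-1}\ge u/2$. By (E.1), the function $C$ belonging to $P^\Lambda$ satisfies $C(M(u),v)=\mathrm EC_*(\varphi,v)$. By (E.2),
$$0\le\Lambda-\varphi/u\le(\Lambda-\Lambda^{-1})1\{\Lambda u>r\}\le2(\Lambda-1)(\Lambda u/r)^a .$$
Taking expectations,
$$0\le\mu-M(u)/u\le2u^a.\tag{E.4}$$

Put $R(x,y)=\mathrm ER_*(\Lambda x/\mu,y)$, which is homogeneous of order one. Each $\tilde R\in\{R_*,R\}$ is bounded by $x\wedge y$ and increases in $x$, while $\tilde R(x,y)/x$ decreases in $x$. So, for $x'\le x$,
$$0\le\tilde R(x,y)-\tilde R(x',y)\le(1-x'/x)(x\wedge y).$$
Together with (E.3) and (E.4), this yields
$$\begin{aligned}
|\mathrm EC_*(\varphi,v)-\mathrm ER_*(\varphi,v)|&\le K\,\mathrm E[\Lambda^{1+a}]\,u^a(u\wedge v),\\
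|\mathrm ER_*(\varphi,v)-\mathrm ER_*(\Lambda u,v)|&\le\mathrm E[\Lambda-\varphi/u]\,(u\wedge v)\le2u^a(u\wedge v),\\
|R(\mu u,v)-R(M(u),v)|&\le\{\mu-M(u)/u\}(u\wedge v)\le2u^a(u\wedge v).
\end{aligned}$$
Since $\mathrm ER_*(\Lambda u,v)=R(\mu u,v)$ and $u\le2M(u)$, Assumption 1(a) holds with $\beta=1$. It then holds for every smaller $\beta$. Parts (b) and (c) hold by the choice of $F_1$.

*Conditions (2) and (8).* By (E.1) and (E.2), multiplying $Q(U)$ by $\lambda$ changes its distribution function by at most $1\wedge4r|\log\lambda|\le|\log\lambda|^{1/2}$. Scale mixtures inherit this bound, which proves (2).

Now let $r=1/4$. Before standardization, the upper $M(u)$-quantile of the first component is $Q(u)$. For $u\le1/4$, it equals
$$(\mu/4)^{1/4}M(u)^{-1/4}\{M(u)/(\mu u)\}^{1/4}.$$
By (E.4), the last factor is $1+O(M(u)^a)$. For $u>1/4$, we have $M(u)\ge1/8$ and $Q^+(u)\le1$, so the bound in (8) holds for large $L$. The standardizing constant lies in $[1/K,K]$. This proves (8).

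*The change in MES.* By homogeneity, $\kappa(R)=\kappa(R_*)\,\mathrm E[(\Lambda/\mu)^{1-\gamma}]$. Let
$$\varrho(x)=1+(1-\gamma)(x-1)-x^{1-\gamma}.$$
This function is non-negative, and $\varrho(x)\ge x/K$ for $x\ge2$. Hence
$$\log\frac{\kappa(R_*)}{\kappa(R)}\ge1-\frac{\kappa(R)}{\kappa(R_*)}=\mathrm E\varrho(\Lambda/\mu)\ge\frac1K\mathrm E[\Lambda1\{\Lambda\ge2\mu\}].$$
Lemma 1 gives the claim. ∎

**Proof of Lemma 5:** The Clayton density is
$$f_0(u,v)=(1+a)(uv)^{-1-a}(u^{-a}+v^{-a}-1)^{-2-1/a}.$$
Differentiation shows that $|\partial\log f_0/\partial\log u|\le1+a$. By (E.1), $f_z(u,v)=\varphi_z'(u)f_0(\varphi_z(u),v)$, where $\varphi_z'(u)=\eta(\varphi_z(u))/\eta(u)$ for $u\ne1/2$.

Since $\eta$ is 1-Lipschitz, $|\log\varphi_z'|\le z$. Let $E_z$ be the set of points within distance $r(1+z)$ of $\{0,1/2,1\}$. It has measure at most $4r(1+z)$. Outside $E_z$, we have $|\eta|=r$ along the trajectory up to time $z$, so $\varphi_z'=1$ there. Moreover, by (E.2),
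$$\Big|\log\frac{\varphi_z(u)}u\Big|\le\int_0^z\frac{|\eta(\varphi_y(u))|}{\varphi_y(u)}\,dy\le z\,(1\wedge re^z/u).$$
Thus
$$|\log(f_z/f_0)|\le\ell(u):=z1_{E_z}(u)+(1+a)z(1\wedge re^z/u)\le(2+a)z,$$
which gives the first claim. Since $\int_0^1f_0(u,v)\,dv=1$,
$$\int\frac{(f_z-f_0)^2}{f_0}\le e^{2(2+a)z}\int_0^1\ell(u)^2du\le e^{2(2+a)z}z^2\big\{8r(1+z)+4(1+a)^2re^z\big\}.$$
This gives the second claim. ∎
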